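\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem*{xmpl}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\EE}{\mathbf E}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Exact learning exponents for low smoothness]{Exact learning exponents for Gaussian kernel regression with targets of low smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how far the learning rates of Lu, Math\'e and Pereverzyev Jr.\ for Nystr\"om subsampling can be improved for the Gaussian kernel with Gaussian inputs. Under a source condition of order $r<1/2$, the known bounds place the exponent of the minimax excess loss between $2r$ and $1$. We compute it for every $r$ and every bandwidth, by solving an obstacle problem in the complex plane. Plain subsampling of barely more than $\log n$ of the $n$ observations attains this exponent if the penalty matches the smoothness. Whenever the exponent is less than one, the usual oversmoothing penalty misses it by a power of $n$. This holds for every a priori choice of the regularization parameter, even with full data.
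\end{abstract}

\maketitle

\section{Introduction}

In least squares learning one observes independent pairs $(x_i,y_i)$, $i=1,\dots,n$, with distribution $\rho$, and wants to recover $f_\rho(x)=\EE(y|x)$. The excess loss of an estimator $\hat f$ equals $\|\hat f-f_\rho\|_\rho^2$, where the norm is that of $L_2(\rho_X)$. Kernel ridge regression (KRR) looks for $\hat f$ in a reproducing kernel Hilbert space $\HH_K$, and Nystr\"om subsampling narrows the search to the span of $m$ kernel sections \cite{RCR}. In the misspecified case $f_\rho\notin\HH_K$ the penalty is oversmoothing, that is, infinite at the target.

Lu, Math\'e and Pereverzyev Jr.\ \cite{LMP} treat this case under source conditions $f_\rho=\varphi(L)v$, where $L$ is the integral operator of $K$. Their bound on the excess loss is $\varphi(\lambda_0)^2$. The parameter $\lambda_0$ solves $\mathcal N(\lambda)=\lambda n$, where $\mathcal N$ is the effective dimension, so it is the same for all $\varphi$. They use Tikhonov regularization on the grounds that low smoothness needs no higher qualification. In the classical theory oversmoothing is indeed harmless \cite{Nat}.

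For $\varphi(t)=t^r$ and $\mathcal N(\lambda)=\mathcal O(\lambda^{-s})$, better rates are known for full data \cite{LRRC,FS,ZLL} and for subsampling \cite{LC,WW}. They are optimal when $2r+s$ exceeds the embedding index of the kernel. This leaves out the textbook example of the Gaussian kernel with Gaussian inputs \cite[\S4.3]{RW}, where the embedding index is $1$ and $s$ is arbitrarily small. There none of these results gives a better exponent than the $2r$ of \cite{LMP}, while the eigenvalues only give a lower bound with exponent $1$. The features are not sub-Gaussian \cite{BS}. The minimax risk has a general variational description \cite{PWX}, but we know of no evaluation of it in this example.

We close this gap. Our main results are a formula for the minimax exponent and a proof that KRR with the Gaussian kernel fails to attain it whenever it is less than one. Both effects come from the region just beyond the largest input, where the target has to be found by analytic continuation.

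Several ideas are borrowed. The link between estimation and optimal recovery is from \cite{Don}. Stable extrapolation of analytic functions by polynomials is studied in \cite{DT,BDM}. Obstacle problems govern the asymptotics of weighted Bergman kernels \cite{Ber}, and Lemma~\ref{lem:peak} below is a standard construction from that theory. What we add is the explicit solution of the relevant obstacle problem and a rigidity property of optimal extrapolation formulas.

Section~2 describes the setting, and Section~3 states the results. The proofs are collected in Section~4.

\section{Gaussian KRR with Nystr\"om subsampling}

\subsection{Assumptions}

\begin{ass}[kernel and inputs]
For some $\tau>0$, with $b:=\tanh\tau$, the kernel on $X=\R$ and the density of $\rho_X$ are
\[
K(x,x')=\exp\Big(-\frac{(x-x')^2}{2\sinh2\tau}\Big),\qquad p(x)=\sqrt{b/\pi}\,e^{-bx^2}.
\]
\end{ass}

Every Gaussian kernel with Gaussian inputs takes this form after an affine change of variable. The ratio of the bandwidth to the standard deviation is $2\sinh\tau$.

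\begin{ass}[noise]
The variable $y-f_\rho(x)$ is independent of $x$ and is centered Gaussian with variance $\sigma^2>0$.
\end{ass}

Let $\psi_j$, $j\ge0$, be the orthonormal Hermite functions. They satisfy $|\psi_j|\le1$ on $\R$. By Mehler's formula, $L$ has the eigenfunctions $e_j=\psi_j/\sqrt p$ and the eigenvalues $\mu_j=(1-e^{-2\tau})e^{-2\tau j}$. For $0<r\le1/2$ put $\theta=2r\tau$, and let $\HH_\theta$ be the range of $L^r$ with the norm $\|f\|_\theta=\|L^{-r}f\|_\rho$. This space has the orthonormal basis $f_j=\mu_j^re_j$ and the reproducing kernel
\begin{equation}\label{eq:mehler}
K_\theta(x,x')=c_\theta\exp\Big(\frac{b-\tanh\theta}{2}(x^2+x'^2)-\frac{(x-x')^2}{2\sinh2\theta}\Big).
\end{equation}
In particular $K_\tau=K$.

\begin{ass}[source condition]
The target belongs to $\mathcal F_r:=\{L^rv:\|v\|_\rho\le1\}$, the unit ball of $\HH_{2r\tau}$.
\end{ass}

\subsection{Plain Nystr\"om subsampling}

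Choose $m$ of the inputs uniformly without replacement. Let $\mathcal V$ be the span of the sections of $K_\theta$ at these points, and let $P$ be the orthogonal projection of $\HH_\theta$ onto $\mathcal V$. Define
\[
\hat f^{\lambda}_\theta=\operatorname*{argmin}_{f\in\mathcal V}\ \frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_\theta^2 .
\]
The estimator of \cite{LMP} is $\hat f^\lambda_\tau$. For $m=n$ it is ordinary KRR.

\begin{ass}[subsample size]\label{ass:m}
We have $m\le n$ and $m/\log n\to\infty$.
\end{ass}

\section{Main results}

\subsection{The minimax exponent}

For $0<\theta<h$ define
\[
Z(\zeta)=\sum_{k\in\mathbb Z}\frac{\sinh 2k\theta}{\sinh(\zeta+2kh)},\qquad
F(\zeta)=\sum_{k\in\mathbb Z}\frac{\cosh 2k\theta}{\sinh(\zeta+2kh)},\qquad
G(\zeta)=2\int_0^\zeta FZ'.
\]
Lemma~\ref{lem:obstacle} shows that for $\ell>\theta$ the equation
\begin{equation}\label{eq:level}
\ell=\frac{G(h)+Z(h)^2\tanh\theta}{Z(0)^2}
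\end{equation}
has a solution $h>\theta$, and that
\[
\Gamma(\theta,\ell):=Z(0)^{-2}\max_{0\le\zeta\le h}G(\zeta)
\]
is positive and independent of the solution chosen. For $\ell\le\theta$ we put $\Gamma(\theta,\ell)=0$.

\begin{theorem}\label{th:minimax}
Let $0<r\le1/2$ and
\[
E(r):=1-\frac{\Gamma(2r\tau,\tanh\tau)}{\tanh\tau}.
\]
Then, with the infimum taken over all estimators,
\[
\inf_{\hat f}\sup_{f_\rho\in\mathcal F_r}\EE\|\hat f-f_\rho\|_\rho^2=n^{-E(r)+o(1)}.
\]
The Nystr\"om estimator $\hat f^{1/n}_{2r\tau}$ attains this rate.
\end{theorem}

Thus $E(r)<1$ exactly when $r<r_c:=\tanh\tau/(2\tau)$, and this is the range of main interest. The exponent is the same in every dimension, see Remark~\ref{rem:d}.

\subsection{Parameter choice}

The estimator in Theorem~\ref{th:minimax} depends on $r$. If we keep the kernel $K$ and ask, as in \cite{LMP}, for one parameter that serves all source conditions, then $\lambda_0\asymp n^{-1}\log n$ can be lowered by a power of $n$.

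\begin{theorem}\label{th:single}
Let $\lambda_*=n^{-\tau/\tanh\tau}$. Let $\varphi\colon(0,1]\to(0,1]$ be nondecreasing, with $\varphi(t)/\sqrt t$ nonincreasing, and let $f_\rho=\varphi(L)v$ with $\|v\|_\rho\le1$. Then, uniformly in $\varphi$ and $v$,
\[
\EE\|\hat f_\tau^{\lambda_*}-f_\rho\|_\rho^2\le n^{o(1)}\big(\varphi(\lambda_*)^2+n^{-1}\big).
\]
\end{theorem}

On $\mathcal F_r$ this gives the exponent $\min(1,r/r_c)$, which exceeds $2r$ for every $r<1/2$.

\begin{cor}\label{cor}
For $r<r_c$ we have
\[
\frac r{r_c}\le E(r)\le\frac r{r_c}\Big(1+\sqrt{\tanh\tau\,\sinh4r\tau}\Big)^2 .
\]
\end{cor}

Letting $r\to0$ shows that no smaller power of $n$ can replace $\lambda_*$ in the bound of Theorem~\ref{th:single}, whatever the estimator. Letting $\tau\to0$ gives $E(r)\to2r$. So the exponent of \cite{LMP} can be improved for each bandwidth, but not uniformly in the bandwidth.

\subsection{The price of oversmoothing}

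For $r\ge r_c$, Theorem~\ref{th:single} shows that the kernel $K$ attains the minimax exponent. For all smaller $r$ it does not.

\begin{theorem}\label{th:gap}
Let $0<r<r_c$. There is $\eta>0$ such that, for all large $n$ and every choice of $\lambda>0$ that does not use the labels,
\[
\sup_{f_\rho\in\mathcal F_r}\EE\|\hat f_\tau^{\lambda}-f_\rho\|_\rho^2\ge n^{-E(r)+\eta}.
\]
\end{theorem}

Here $\lambda$ may depend on $r$ and on the inputs, and may be arbitrarily small. Full data, $m=n$, are included. The proof uses a set of inputs whose probability tends to one, so the loss is not caused by rare samples. We do not determine the best $\eta$, and we do not treat label-dependent choices of $\lambda$.

\begin{xmpl}
Let the bandwidth be twice the standard deviation, so that $r_c\approx0.40$. For $r\approx0.142$ we have $\theta\approx1/4$, and a rough evaluation of the series gives $h\approx1/2$. The exponents of \cite{LMP}, of Theorem~\ref{th:single} and of Theorem~\ref{th:minimax} are then about $0.28$, $0.35$ and $0.49$.
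\end{xmpl}

\subsection{Efficiency of subsampling}

The sections $K(\cdot,x)$ are unit vectors that tend weakly to zero as $|x|\to\infty$. Hence the maximal leverage $\mathcal N_\infty(\lambda)$ of \cite{LMP} equals $1/\lambda$, and the source condition for the kernel assumed there fails. The requirement $m\ge c\,\mathcal N_\infty(\lambda_0)\log(1/\lambda_0)$ then asks for $m$ of order $n$. Assumption~\ref{ass:m} allows $m=\lceil\log n\log\log n\rceil$, so the cost $\mathcal O(nm^2)$ is almost linear. The saving comes from analyticity. Related bounds on compact domains are given in \cite{Yar,DP}.

\section{Proofs}

Put $N=b^{-1}\log n$, $R=\sqrt N$ and $I=[-1,1]$. Then $n\rho_X(|x|>R)=\mathcal O(1/R)$. We write $A\preceq B$ if $A\le e^{o(N)}B$, and call a sequence \emph{negligible} if it decays faster than every power of $n$. Constants and $o(\cdot)$ terms may depend on $\tau,\theta,\ell,\sigma$ and on the sequence $m$.

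\subsection{A potential-theoretic view of the problem}

Given $\theta$, let $t=\tanh\theta$, $\gamma=1/\sinh2\theta$ and
\[
Q(z)=-t(\Re z)^2+t^{-1}(\Im z)^2,\qquad \Delta Q=4\gamma .
\]
For $f\in\HH_\theta$ put $w_f=\sqrt p\,f$. By \eqref{eq:mehler}, the reproducing kernel of these functions is the Fock kernel $e^{\gamma xx'}$ multiplied by Gaussian factors. So they are the elements, real on $\R$, of the space $\mathcal W_\theta$ of entire functions with
\[
\|w\|_\theta^2:=c\int_\C|w|^2e^{-Q}<\infty,
\]
and $\|w_f\|_\theta=\|f\|_\theta$ (cf.\ \cite{EM}). The normalized reproducing kernel $k_a$ at $a\in\C$ has no zeros, and
\begin{equation}\label{eq:fock}
|w(z)|^2\le Ce^{Q(z)}\|w\|_\theta^2,\qquad |k_a(z)|^2=Ce^{Q(z)-\gamma|z-a|^2}.
\end{equation}
Moreover,
\begin{equation}\label{eq:div}
\|w/(\cdot-a)\|_\theta\le\sqrt\gamma\,\|w\|_\theta\quad\text{if }w(a)=0.
\end{equation}
For $a=0$ this is read off from Taylor coefficients in the Fock space. The unitary translations of that space give the general case.

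\begin{lemma}\label{lem:obstacle}
Let $\ell>\theta$. Then \eqref{eq:level} has a solution $h>\theta$. There are a bounded domain $\Omega\supset I$, with $\Omega\setminus I$ connected, and a continuous subharmonic function $u=u_{\theta,\ell}$ on $\C$, symmetric about both axes, with the following properties.
\begin{enumerate}
\item[(a)] $u=Q$ outside $\Omega$, $u<Q$ in $\Omega$, and $u$ is harmonic in $\Omega\setminus I$. Also $u=-\ell$ on $I$, and $u>-\ell$ at all other points near $I$.
\item[(b)] $\max_\R u=\Gamma(\theta,\ell)-\ell>-\ell$, and this is attained only in $\Omega\setminus I$.
\item[(c)] If $v$ is subharmonic, $v\le Q$ on $\C$ and $v\le-\ell$ on $I$, then $v\le u$.
\item[(d)] If $\ell'>\theta'$ and $u_{\theta,\ell}-u_{\theta',\ell'}$ is constant near $0$, then $\theta=\theta'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first fix $h>\theta$ and define $\ell$ by \eqref{eq:level}.

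\emph{The domain.} Let $\omega=\cosh\zeta$, $A_k=\cosh2kh$ and $c_k=\sinh2k\theta\sinh2kh$. Pairing the terms $\pm k$ gives
\begin{align*}
Z(\zeta)&=\Xi(\omega):=\sum_{k\ge1}c_k\Big(\frac1{A_k-\omega}-\frac1{A_k+\omega}\Big),\\
F(\zeta)\sinh\zeta&=Y(\omega):=1+(1-\omega^2)\sum_{k\ge1}\frac{2A_k\cosh2k\theta}{A_k^2-\omega^2}.
\end{align*}
The function $\Xi$ is odd, is real on the real axis, and maps the upper half-plane into itself. It is injective on $|\omega|<A_1$, as in \cite{Tha}. Indeed, its difference quotient is a positive combination of the numbers $(1-\omega/A)^{-1}(1-\omega'/A)^{-1}$ with $A=\pm A_k$. As $A$ varies, the argument of each factor stays in an interval of length less than $\pi/2$, so the sum is not zero.

Hence $z=Z(\zeta)/Z(0)$ maps the line $\Re\zeta=0$ onto $I$. It maps the cylinder $0<\Re\zeta<h$ (mod $2\pi i$) conformally onto $\Omega\setminus I$, where $\Omega$ is a Jordan domain with analytic boundary. The upper half of $\Omega$ corresponds to the rectangle on which $0<\Im\zeta<\pi$.

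\emph{The function.} The product $FZ'=Y(\omega)\Xi'(\omega)$ is holomorphic for $|\Re\zeta|<2h$ and positive on the imaginary axis. So $\Re G$ vanishes on that axis, is $2\pi i$-periodic, and is positive for small $\Re\zeta>0$. Put
\[
u(z)=-\ell+Z(0)^{-2}\Re G(\zeta)\quad\text{in }\Omega,\qquad u=Q\quad\text{elsewhere}.
\]
With $\partial=\partial/\partial z$ we have $\partial u=F/Z(0)$ in $\Omega\setminus I$.

The function $U=Z+F=\sum_ke^{2k\theta}/\sinh(\zeta+2kh)$ satisfies $U(-\zeta)=Z-F$ and $U(\zeta+2h)=e^{-2\theta}U(\zeta)$. On $\Re\zeta=h$ we have $\bar\zeta=2h-\zeta$, and therefore
\begin{equation}\label{eq:reflect}
\overline{Z+F}=e^{-2\theta}(Z-F).
\end{equation}
This says that $F=-t\Re Z-it^{-1}\Im Z$, that is, $\partial u=\partial Q$ on $\partial\Omega$. So the inner boundary values of $u-Q$ are constant, and by \eqref{eq:level} they vanish at $\zeta=h$. Thus $u$ is $C^1$ across $\partial\Omega$ and is subharmonic off $I$. At the points of $I$ it has local minima, so it is subharmonic there too.

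\emph{The inequality $u<Q$.} The vertical derivative of $Q-u$ is $2\Im(Z/t+F)/Z(0)$, which is harmonic in the rectangle. It is negative on the side $\Re\zeta=0$ and zero on the other three sides. At the corners $0$ and $i\pi$ the only singular term is a positive multiple of $\Im(1/\sinh\zeta)\le0$, and the rest tends to zero. By the maximum principle the derivative is negative. Integrating upward to $\partial\Omega$ and using symmetry, we get $Q-u>0$ in $\Omega$. This proves (a).

Statement (b) follows from the definition of $u$, since $u'(x)=-2tx\ne0$ on $\R\setminus\Omega$. Statement (c) is the maximum principle in $\Omega\setminus I$. It also shows that $u$ and $\Gamma$ depend only on $(\theta,\ell)$.

\emph{The range of $\ell$.} As $h\downarrow\theta$ we have $(h-\theta)\Xi(\omega)\to\omega$ and $(h-\theta)Y(\omega)\to1-\omega^2$, locally uniformly in $|\omega|<\cosh2\theta$. Hence
\[
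\ell\to t\cosh^2\theta-2\int_0^\theta\sinh^2\zeta\,d\zeta=\theta .
\]
For large $h$ we use the nondegeneracy argument of \cite{Caf}. If $z_0\in\Omega\setminus I$, then $Q-u-\gamma|z-z_0|^2$ is harmonic in $\Omega\setminus I$, positive at $z_0$ and negative on $\partial\Omega$. It is therefore positive somewhere on $I$, which gives $\ell\ge\gamma\operatorname{dist}(z_0,I)^2$. Since $\Xi(\omega)/\omega$ increases on $(0,A_1)$, we have $Z(h)/Z(0)\ge\cosh h$. Thus $\ell\ge\gamma(\cosh h-1)^2\to\infty$, and by continuity every $\ell>\theta$ occurs.

\emph{Proof of (d).} Put $U_\pm=z\pm\partial u$. Integrating along $\partial\Omega$ and using \eqref{eq:reflect}, we find
\[
\overline{\oint U_+^3\,dU_-}=e^{-4\theta}\oint U_-^3\,dU_+ .
\]
Both contours can be shrunk to a loop close to $I$. Under the hypothesis of (d), analytic continuation shows that $U_\pm$ are the same on that loop for both pairs. If $\theta\ne\theta'$, both integrals must then vanish. However,
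\[
\oint\big(U_+^3\,dU_-+U_-^3\,dU_+\big)=12\oint z(\partial u)^2\,dz .
\]
Since $F^2=Y^2/(\omega^2-1)$, the last integrand is meromorphic near $I$. Its only poles are at $\pm1$, and both have positive residues. This is a contradiction.
\end{proof}

For $\ell=\theta$ we put $u_{\theta,\theta}(\cosh\zeta)=-\theta+\Re(\zeta-\frac12\sinh2\zeta)$ for $0\le\Re\zeta\le\theta$, and $u_{\theta,\theta}=Q$ elsewhere. This function is continuous, equals $-\theta$ on $I$, and is harmonic in the rest of the ellipse. So (c) holds for it. Its maximum on $\R$ is $-\theta$, in agreement with $\Gamma(\theta,\theta)=0$.

We note two consequences of (c). For $\theta<\ell_1<\ell$,
\begin{equation}\label{eq:mono}
u_{\theta,\ell}\le u_{\theta,\ell_1}\le u_{\theta,\ell}+\ell-\ell_1 .
\end{equation}
By the strong maximum principle, the first inequality is strict wherever $u_{\theta,\ell_1}<Q$. Next, apply (c) to the harmonic function $Q-\gamma|z-a|^2$ with $a=1+\sqrt{\ell/\gamma}$, and maximize over $\R$. This gives
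\begin{equation}\label{eq:bump}
\ell-\Gamma(\theta,\ell)\le\frac{t\gamma}{t+\gamma}\big(1+\sqrt{\ell/\gamma}\big)^2 .
\end{equation}
In particular $\Gamma(\theta,\ell)\to\infty$ as $\ell\to\infty$.

\subsection{Probabilistic bounds}

Put $R'=R-1$ and divide $[-R',R']$ into equal cells of length between $N^{-2}/2$ and $N^{-2}$. Let $\mathcal A_n$ be the event that the inputs are distinct, that each cell contains at least half its expected number of inputs, and that $I$ contains at least half its expected number of subsampled points. We have $np\ge ce^{2bR}$ on $[-R',R']$, and $m/\log n\to\infty$. By Chernoff's bound, the probability of $\mathcal A_n^c$ is negligible. This remains true, uniformly, after conditioning on any one observation. We write $\|f\|_n^2=n^{-1}\sum_if(x_i)^2$.

\begin{lemma}\label{lem:stab}
On $\mathcal A_n$, uniformly in $f\in\HH_\theta$ and $x\in\R$, we have for fixed $\ell\ge\theta$
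\begin{equation}\label{eq:point}
w_f(x)^2\preceq e^{Nu_{\theta,\ell}(x/R)}\big(\|f\|_\theta^2+e^{N\ell}\|f\|_n^2\big).
\end{equation}
For fixed $\ell>0$ and all $\lambda\ge e^{-N\ell}$,
\begin{equation}\label{eq:stab}
\|f\|_\rho^2+\sup_\R w_f^2\preceq e^{N\Gamma(\theta,\ell)}\big(\|f\|_n^2+\lambda\|f\|_\theta^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Normalize the bracket in \eqref{eq:point} to one, and write $w=w_f$. Apply \eqref{eq:fock} and Cauchy's estimates on $|z|=3R$. They show that a Taylor polynomial $T$ of degree $k=\mathcal O(N)$ satisfies $|w-T|\le e^{-N\ell/2}$ on $[-R,R]$.

Let $M$ be the maximum of $|T|$ on $[-R',R']$. By Markov's inequality $|T'|\le k^2M/R'$ there. So for large $n$ we have $|T|\ge M/2$ on a whole cell. The density $p$ varies by a bounded factor on this cell, and hence
\[
e^{-N\ell}\ge\|f\|_n^2\ge cN^{-2}\big(M/2-e^{-N\ell/2}\big)_+^2 .
\]
Thus $w^2\le CN^2e^{-N\ell}$ on $[-R',R']$. Now (c) applies to $R'^{-2}\log\big(|w(R'z)|^2/(CN^2)\big)$ and gives $w(x)^2\le CN^2e^{R'^2u(x/R')}$.

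The function $u-Q$ is continuous with compact support, and $Q$ is homogeneous of degree two. Therefore $R'^2u(x/R')=Nu(x/R)+o(N)$ uniformly, which proves \eqref{eq:point}. Maximizing and integrating over $x$ gives \eqref{eq:stab} for $\ell\ge\theta$. The case $\ell<\theta$ is contained in the case $\ell=\theta$.
\end{proof}

\begin{lemma}\label{lem:nys}
There is a negligible sequence $\epsilon_n$ such that on $\mathcal A_n$
\[
w_{f-Pf}(x)^2\le\epsilon_ne^{-tx^2/2}\|f\|_\theta^2,\qquad f\in\HH_\theta,\ x\in\R .
\]
\end{lemma}

\begin{proof}
Let $\|f\|_\theta=1$ and $\varrho=(m\log n)^{1/4}$. For $|x|>\varrho$ the claim follows from \eqref{eq:fock}. The function $w=w_{f-Pf}$ vanishes at the subsampled points, so it has at least $cm$ zeros in $I$. Divide them out and apply the maximum principle on $|z|\le7\varrho$. This gives $|w(x)|\le C3^{-cm}e^{49\varrho^2/(2t)}$ for $|x|\le\varrho$, which suffices because $\varrho^2=o(m)$.
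\end{proof}

\subsection{Proof of the upper bounds in Theorems~\ref{th:minimax} and~\ref{th:single}}

Let $\lambda=e^{-N\ell}$ and $\|f_\rho\|_\rho\le1$. Take any $f^\circ\in\HH_\theta$ and put $D=\|f^\circ-f_\rho\|_\rho^2+\lambda\|f^\circ\|_\theta^2$. We claim that
\begin{equation}\label{eq:upper}
\EE\|\hat f_\theta^\lambda-f_\rho\|_\rho^2\preceq e^{N\Gamma(\theta,\ell)}(D+n^{-1}).
\end{equation}
Since $\|\hat f_\theta^\lambda\|_\rho^2\le\|\hat f_\theta^\lambda\|_\theta^2\le(\lambda n)^{-1}\sum_i y_i^2$, the event $\mathcal A_n^c$ makes a negligible contribution.

Split $\hat f_\theta^\lambda=\bar f+\tilde f$ into the responses to $f_\rho$ and to the noise. As $\bar f$ minimizes a quadratic functional on $\mathcal V$,
\[
\|\bar f-Pf^\circ\|_n^2+\lambda\|\bar f-Pf^\circ\|_\theta^2\le\|Pf^\circ-f_\rho\|_n^2+\lambda\|f^\circ\|_\theta^2 .
\]
By Lemma~\ref{lem:nys}, the right side and $\|Pf^\circ-f_\rho\|_\rho^2$ both have expectation $\mathcal O(D)$ on $\mathcal A_n$.

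Given the inputs and the subsample, the expectation of $\|\tilde f\|_n^2+\lambda\|\tilde f\|_\theta^2$ is $\sigma^2n^{-1}\sum_j\hat\mu_j/(\hat\mu_j+\lambda)$. Here $\hat\mu_j$ are the eigenvalues of the form $\|\cdot\|_n^2$ on $\mathcal V$. By the min-max principle the sum is at most $k+\lambda^{-1}\sum_{j\ge k}\|f_j\|_n^2$. This has expectation $\mathcal O(N)$ when $k$ is a large multiple of $N$. Applying \eqref{eq:stab} to $\hat f_\theta^\lambda-Pf^\circ$ proves \eqref{eq:upper}.

For Theorem~\ref{th:minimax} take $\theta=2r\tau$, $\ell=b$ and $f^\circ=f_\rho$. Then $D\le\lambda=1/n$. For Theorem~\ref{th:single} take $\theta=\ell=\tau$ and $f^\circ=L(L+\lambda)^{-1}f_\rho$. Then $\lambda=\lambda_*$, $\Gamma=0$, and $D\le\sup_\mu\lambda\varphi(\mu)^2/(\mu+\lambda)\le\varphi(\lambda)^2$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{th:minimax} and of Corollary~\ref{cor}}

We use H\"ormander's theorem \cite[\S4.4]{H1} in the following form. Let $\Phi$ be continuous on $\C$ with $\Delta\Phi\ge\kappa>0$ as a distribution. Then $\bar\partial v=g$ has a solution with $\int|v|^2e^{-\Phi}\le C\kappa^{-1}\int|g|^2e^{-\Phi}$ whenever the right side is finite. The constant $C$ is absolute.

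\begin{lemma}\label{lem:peak}
Let $\ell>\theta$, $u=u_{\theta,\ell}$ and $z_n\to z_0\in\C$. There are $w=w_n\in\mathcal W_\theta$ with
\[
\|w\|_\theta\le1,\qquad |w(Rz)|^2\le e^{Nu(z)}\quad(z\in\C),\qquad |w(Rz_n)|^2\succeq e^{Nu(z_0)} .
\]
If $z_n$ is real, then $w$ can be taken real on $\R$.
\end{lemma}

\begin{proof}
Put $a=Rz_n$ and $\Phi(z)=Q(z)+(N-R)(u-Q)(z/R)$. Then $\Phi\le Q$, $\Phi(z)=Nu(z/R)+\mathcal O(R)$ and $\Delta\Phi\ge4\gamma/R$. The oscillation of $\Phi-Q$ on unit discs is uniformly $o(N)$, and so is that of $\Phi$ on the unit disc about $a$.

Let $\chi$ be a translate of a fixed cutoff function, supported in that disc and equal to one near $a$. The weight $\Phi-\log(2R/\gamma+|z-a|^2)$ has Laplacian at least $2\gamma/R$. Solve $\bar\partial v=\bar\partial\chi/(z-a)$ with this weight. Then $w=\chi-(z-a)v$ is entire, $w(a)=1$, and
\[
\int|w|^2e^{-Q}\le\int|w|^2e^{-\Phi}\preceq e^{-\Phi(a)}.
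\]
The mean value inequality for $|w/k_z|^2$ on the unit disc about $z$ gives $|w(z)|^2\preceq e^{\Phi(z)-\Phi(a)}$, uniformly in $z$. It remains to multiply $w$ by a suitable factor $e^{\Phi(a)/2-o(N)}$. For real $a$, replace $w(z)$ by $(w(z)+\overline{w(\bar z)})/2$.
\end{proof}

Let $\theta=2r\tau<b$. Apply the lemma with $\ell=b$ at a point where $u$ attains its maximum on $\R$. Then $w^2\le1/n$ on $[-R,R]$, while $\sup_\R w^2\succeq n^{-E(r)}$. Since $|\psi_j|\le1$, for every $k$ we have
\[
\sup_\R|w|\le\sqrt k\,\|w\|_{L_2(\R)}+Ce^{-\theta k}.
\]
Take $k$ to be a large multiple of $N$. It follows that $f=w/(R\sqrt p)\in\mathcal F_r$ satisfies $\|f\|_\rho^2\succeq n^{-E(r)}$.

Compare the laws of the sample under $f_\rho=0$ and $f_\rho=f$, passing through $f1_{[-R,R]}$. By Pinsker's inequality their total variation distance is at most
\[
n\rho_X(|x|>R)+\Big(\frac n{4\sigma^2}\int_{-R}^Rf^2\,d\rho_X\Big)^{1/2}\longrightarrow0 .
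\]
Le Cam's two-point bound shows that the minimax risk is at least $c\|f\|_\rho^2$. For $\theta\ge b$ the same argument applies to $f=e_0/(R\sqrt n)$. This completes the proof of Theorem~\ref{th:minimax}.

The left inequality of Corollary~\ref{cor} now follows from Theorem~\ref{th:single}. The right one follows from \eqref{eq:bump} with $\ell=b$, since $t\gamma/(t+\gamma)\le\theta$. \qed

\begin{remark}\label{rem:d}
The minimax exponent is also $E(r)$ for the product kernel and product density on $\R^d$. For the lower bound, multiply $f$ by $f_0$ in each further variable. For the upper bound take $m=n$, so that one may minimize over all of $\HH_\theta$ and omit $P$. In Lemma~\ref{lem:stab}, use the ball of radius $R'$, the grid cubes of side $N^{-2}$ contained in it, and Markov's inequality for the ball. Then apply (c) on each line $\C e$, where $e$ is a real unit vector. The sum of eigenvalue ratios becomes $\mathcal O(N^d)$, and the rest is unchanged.
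\end{remark}

\subsection{Proof of Theorem~\ref{th:gap}}

Consider a sequence of functionals $\nu=\delta_x-g$, indexed by $n$ or by a subsequence, where $g$ is a real measure on $[-R,R]$. Write $|g|$ for its total variation, and $\|\nu\|_\theta$ for the norm of $\nu$ on $\mathcal W_\theta$. For $\ell>\theta$ and $\Gamma=\Gamma(\theta,\ell)$, we call the sequence \emph{accurate} for $(\theta,\ell)$ if $x/R$ tends to a maximum point $\xi$ of $u_{\theta,\ell}$ on $\R$, and
\[
\|\nu\|_\theta^2\preceq e^{Nu_{\theta,\ell}(\xi)}=e^{N(\Gamma-\ell)} .
\]
We call it \emph{optimal} if in addition $|g|^2\preceq e^{N\Gamma}$.

\begin{lemma}\label{lem:rigid}
\textup{(i)} An accurate sequence satisfies $|g|^2\succeq e^{N\Gamma}$.

\textup{(ii)} No sequence is optimal for two pairs $(\theta,\ell)$ and $(\theta',\ell')$ with $\theta\ne\theta'$.
\end{lemma}

\begin{proof}
Write $u=u_{\theta,\ell}$.

(i) Let $\ell_1<\ell$ be close to $\ell$. By (b) and \eqref{eq:mono}, $u(\xi)<u_{\theta,\ell_1}(\xi)<Q(\xi)$. Take $w$ from Lemma~\ref{lem:peak} for $\ell_1$ and the points $x/R$. Then $|\nu(w)|=o(|w(x)|)$. So for large $n$
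\[
|g|^2e^{-N\ell_1}\ge|g(w)|^2\ge|w(x)|^2/4\ge e^{N(\Gamma-\ell)} .
\]
Now let $\ell_1\uparrow\ell$.

(ii) We show that an optimal sequence determines $u$ near $0$. For an entire function $w$ put
\[
\Psi_w(z)=\frac1{w(Rz)}\,\nu\Big(\frac{w}{Rz-\cdot}\Big),\qquad z\notin I,\ Rz\ne x .
\]
The difference $\Psi_w(z)-\Psi_{\tilde w}(z)$ is the value of $\nu$ at the entire function
\begin{equation}\label{eq:entire}
\frac{w/w(Rz)-\tilde w/\tilde w(Rz)}{Rz-\cdot}.
\end{equation}
If $w$ and $\tilde w$ lie in the unit ball of $\mathcal W_\theta$, then \eqref{eq:div} gives
\begin{equation}\label{eq:diff}
|\Psi_w(z)-\Psi_{\tilde w}(z)|^2\preceq e^{Nu(\xi)}\big(|w(Rz)|^{-2}+|\tilde w(Rz)|^{-2}\big).
\end{equation}

For $a\in\Omega$ write $\Psi_a=\Psi_{k_{Ra}}$, and choose a small disc $D_a$ about $a$ on which $Q-\gamma|z-a|^2>u$. If $a\notin I$, choose it disjoint from $I$. The functions
\[
s_{a,n}(z)=N^{-1}\log|(Rz-x)\Psi_a(z)|^2
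\]
are subharmonic on $\C\setminus I$ and locally uniformly bounded above there.

Fix $z\in D_a\setminus(I\cup\{\xi\})$, and take $w$ from Lemma~\ref{lem:peak} at this point. Both $|w(x)|^2$ and $|g|^2\sup_{[-R,R]}|w|^2$ are $\preceq e^{Nu(\xi)}$. Hence $|\Psi_w(z)|^2\preceq e^{N(u(\xi)-u(z))}$. By \eqref{eq:diff} and \eqref{eq:fock} the same holds for $\Psi_a(z)$, so
\begin{equation}\label{eq:limsup}
\limsup_n s_{a,n}(z)\le u(\xi)-u(z).
\end{equation}

We use the compactness theorem \cite[Thms.~3.2.12--13]{H2}. A sequence $s_n$ of subharmonic functions on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence converging in $L_{1,\mathrm{loc}}$ to a subharmonic function $s$. Along that subsequence, $\limsup s_n(z_n)\le s(z)$ whenever $z_n\to z$.

By \eqref{eq:limsup}, every such limit of $s_{a,n}$ on a component of $D_a\setminus I$ is at most the harmonic function $u(\xi)-u$. If the two agree at one point, they agree on the whole component. For $a=\xi$ they agree at $\xi$, because $s_{\xi,n}(x/R)=0$. Therefore
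\begin{equation}\label{eq:conv}
s_{a,n}\to u(\xi)-u\quad\text{in measure}
\end{equation}
on $D_a$ for $a=\xi$.

Suppose that \eqref{eq:conv} holds on $D_a$, and that $D_a$ meets a component of $D_{a'}\setminus I$. At each point of the overlap, \eqref{eq:diff} shows that $|\Psi_a-\Psi_{a'}|^2$ is exponentially smaller than $e^{N(u(\xi)-u)}$. So \eqref{eq:conv} holds for $a'$ on the overlap, and hence on the whole component. Since $\Omega\setminus I$ is connected, it holds for $a=0$ on both halves of $D_0$.

Now let the sequence be optimal for $(\theta',\ell')$ as well. By (i) the two pairs have the same $\Gamma$. Let $\tilde\Psi_0$ be the analogue of $\Psi_0$ for $\theta'$, and put $v=u+\ell$ and $\tilde v=u_{\theta',\ell'}+\ell'$. On a small disc about $0$ we have, in measure,
\[
N^{-1}\log|\Psi_0|^2\to\Gamma-v,\qquad N^{-1}\log|\tilde\Psi_0|^2\to\Gamma-\tilde v .
\]
The function $v-\tilde v$ is symmetric, and harmonic on each half of the disc. By (d) it is nonzero almost everywhere. Consequently
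\[
N^{-1}\log|\Psi_0-\tilde\Psi_0|^2\to\Gamma-\min(v,\tilde v)\quad\text{in measure}.
\]
By \eqref{eq:entire}, $\Psi_0-\tilde\Psi_0$ extends to an entire function of $z$, bounded by $e^{\mathcal O(N)}$ on the disc. So the continuous function $\Gamma-\min(v,\tilde v)$ is subharmonic on the whole disc. By (a) it equals $\Gamma$ on $I$ and is smaller elsewhere. This contradicts the maximum principle.
\end{proof}

We turn to the theorem. Let $\theta=2r\tau<b$, $\Gamma=\Gamma(\theta,b)>0$ and $E=E(r)$. Let $\mathcal B_n$ be the part of $\mathcal A_n$ on which all $|x_i|\le R$ and $\sum_i1/p(x_i)\le nN$. Its probability tends to one, because $\EE\sum_i1_{|x_i|\le R}/p(x_i)=2Rn$.

Fix the inputs, the subsample and $\lambda$, and write $\sqrt{p(x)}\hat f_\tau^\lambda(x)=\sum_ia_i(x)y_i$. Put
\[
g_x=\sum_ia_i(x)p(x_i)^{-1/2}\delta_{x_i},\qquad\nu_x=\delta_x-g_x .
\]
On $\mathcal B_n$ we have $|g_x|^2\le nN\sum_ia_i(x)^2$. The conditional risk at a target $f$ is
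\[
\int_\R\Big(\nu_x(w_f)^2+\sigma^2\sum_ia_i(x)^2\Big)dx .
\]
Choose $J=\mathcal O(N)$ with $\sum_{j\ge J}\mu_j^{2r}\le n^{-2}$. Let $S$ be the sum of the conditional risks at $f_0,\dots,f_{J-1}\in\mathcal F_r$. It suffices to find $\eta>0$ such that $S\ge n^{-E+2\eta}$ on $\mathcal B_n$ for all $\lambda>0$ and all large $n$. Averaging over the inputs and over these $J$ targets then gives the theorem.

Suppose that there is no such $\eta$. Along a subsequence we then have outcomes in $\mathcal B_n$ and parameters $\lambda$ with $S\preceq n^{-E}$. We may assume that $N^{-1}\log(1/\lambda)\to\ell'\in[-\infty,\infty]$. Since
\[
\|\nu_x\|_\theta^2\le\sum_{j<J}\nu_x(w_{f_j})^2+n^{-2}(1+|g_x|)^2,
\]
every interval of length one contains a point $x$ with
\begin{equation}\label{eq:good}
|g_x|^2\preceq e^{N\Gamma},\qquad\|\nu_x\|_\theta^2\preceq e^{N(\Gamma-b)} .
\end{equation}
Choose such points $x^*$ with $x^*/R\to\xi$, a maximum point of $u_{\theta,b}$ on $\R$. Then $\nu_{x^*}$ is optimal for $(\theta,b)$, and Lemma~\ref{lem:rigid}(i) gives
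\begin{equation}\label{eq:large}
|g_{x^*}|^2\succeq e^{N\Gamma}.
\end{equation}

We now use the form of the penalty. Let $B$ be the operator of the form $\|\cdot\|_n^2$ on $\mathcal V\subset\HH_\tau$, and let $q=\sqrt{p(x)}\,PK(\cdot,x)$. On $\mathcal V$ the functional $f\mapsto\nu_x(w_f)$ is represented by $\lambda(B+\lambda)^{-1}q$. Also $n\sum_ia_i(x)^2=\langle q,B(B+\lambda)^{-2}q\rangle$. Hence
\begin{equation}\label{eq:tikh}
\begin{split}
\big\|\nu_x|_{\mathcal V}\big\|_\tau^2+\lambda n\sum_ia_i(x)^2&=\lambda\langle q,(B+\lambda)^{-1}q\rangle\\
&=\sup\big\{w_f(x)^2:f\in\mathcal V,\ \|f\|_\tau^2+\lambda^{-1}\|f\|_n^2\le1\big\}.
\end{split}
\end{equation}
If $\ell'\le\tau$, then \eqref{eq:stab} for the pair $(\tau,\tau)$ shows that the supremum is $\preceq\lambda$. This gives $|g_{x^*}|^2\preceq1$, contrary to \eqref{eq:large}. So $\ell'>\tau$.

Let $\ell\in(\tau,\ell']$ be finite, and let $x$ satisfy \eqref{eq:good} with $x/R$ bounded. By Lemma~\ref{lem:nys}, $\nu_x$ has negligible norm on the orthogonal complement of $\mathcal V$. Therefore \eqref{eq:tikh} and \eqref{eq:point} give
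\begin{equation}\label{eq:acc}
\|\nu_x\|_\tau^2\preceq e^{Nu_{\tau,\ell}(x/R)} .
\end{equation}
If $x/R$ tends to a maximum point of $u_{\tau,\ell}$ on $\R$, this sequence is accurate for $(\tau,\ell)$. Lemma~\ref{lem:rigid}(i) and \eqref{eq:good} then yield $\Gamma(\tau,\ell)\le\Gamma$. By \eqref{eq:bump} this forces $\ell'<\infty$, and so $\Gamma(\tau,\ell')\le\Gamma$.

On the other hand, \eqref{eq:large}, \eqref{eq:tikh} and \eqref{eq:point} at $x^*$ give
\[
\Gamma\le\ell'+u_{\tau,\ell'}(\xi)\le\Gamma(\tau,\ell').
\]
Thus equality holds throughout, and $\xi$ maximizes $u_{\tau,\ell'}$ on $\R$. By \eqref{eq:good} and \eqref{eq:acc}, $\nu_{x^*}$ is optimal for $(\tau,\ell')$ as well as for $(\theta,b)$. Since $\theta\ne\tau$, this contradicts Lemma~\ref{lem:rigid}(ii). \qed

\end{document}
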